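# How Many Cores Does a Shared-Basis Preconditioner Need? The Memory–Regret Trade-off of a Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared-basis preconditioner stores one rank-$k$ basis for a layer and one dense $k\times k$ core for each of its $m$ neurons. We ask how much of the resulting $mk^2$ memory is needed when the basis is exact and known. We study an online convex model in which all neurons receive the same, possibly very ill-conditioned, inputs and each neuron is active in its own subset of the $T$ rounds. Up to logarithmic factors in memory and regret, a learner with room for the weights and $c$ cores has minimax regret $m\sqrt{kT}+mT/c$, and the second term disappears at $c=m$. Hence $\min\{m,\sqrt{T/k}\}$ cores are necessary and sufficient for the optimal rate. The upper bound comes from a deterministic method that assembles all cores from a common pool of inputs. The lower bound holds for every randomized learner, however it divides its memory among the neurons, on noiseless streams drawn in advance.

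## 1 Introduction

Full-matrix Adagrad [11] preconditions with the second-moment matrix of the gradients, which is too large to store for a neural network layer. Practical methods compress it with Kronecker products [15], averaged blocks [2] or sketches [13, 18, 25]. Yen, Duvvuri, Dhillon and Hsieh [26] keep one diagonal block $\boldsymbol H^{(i)}$ for each output neuron. Since every block lives in the span of the layer's inputs, they write

$$\boldsymbol H^{(i)}\approx \boldsymbol B\boldsymbol R^{(i)}\boldsymbol B^T,\qquad i=1,\dots,m,$$

with a single basis $\boldsymbol B\in\mathbb R^{b\times k}$. We call the dense matrices $\boldsymbol R^{(i)}$ *cores*. They occupy $mk^2$ numbers, and [26] names this quadratic dependence on $k$ as the limitation of the method.

The neurons of a layer have more in common than a subspace. Their gradients are multiples of the same input vectors, and only the multipliers differ. This suggests a question that, to our knowledge, has not been studied: **once the basis is shared, how many cores does a layer need?**

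We determine the answer up to logarithmic factors. There is an algorithm with memory $\tilde{\mathcal O}(mk+ck^2)$ and regret

$$\tilde{\mathcal O}\big(m\sqrt{kT}\big)+2\big(\lceil m/c\rceil-1\big)T,$$

and neither term can be improved by any learner with comparable memory. Thus the optimal regret $m\sqrt{kT}$ requires $\min\{m,\sqrt{T/k}\}$ cores. A wide layer can dispense with most of its cores, but over a long enough horizon all $m$ are needed.

Most of the work is in the lower bound. We construct a noiseless linear prediction problem over the reals whose labels remain unpredictable to a learner with slightly less than quadratic memory, for far more than $k$ rounds. We then prove that the memory costs of independent copies add up.

**Notation.** Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $[Q]=\{0,\dots,Q-1\}$. We write $\mathsf H$, $\mathsf I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy in nats, and $\mathrm{TV}$ for total variation distance. With $\kappa\ge1$ the comparator radius defined below, set $w=\log_2(2\kappa mkT)$ and $L=\lceil\log_2T\rceil$, where $T\ge2$. A tilde hides powers of $w$, and $C$ is a sufficiently large absolute constant.

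## 2 Proposed Method

### 2.1 A Layer with an Exact Shared Basis

To isolate the cost of the cores, we assume that all inputs lie in a known $k$-dimensional subspace, and we use coordinates in that subspace. Round $t=1,\dots,T$ proceeds as follows.

1. The learner receives an input $\boldsymbol x_t\in\mathbb R^k$ with $\|\boldsymbol x_t\|\le1$.
2. It outputs $\hat y_t^{(i)}\in[-1,1]$ for each neuron $i=1,\dots,m$.
3. It receives a set $\mathcal A_t$ of active neurons and a convex 1-Lipschitz loss $\ell_t^{(i)}:[-1,1]\to\mathbb R$ for each $i\in\mathcal A_t$.

The gradient of neuron $i$ therefore has the form $\boldsymbol g_t^{(i)}=\delta_t^{(i)}\boldsymbol x_t$. The multiplier vanishes when the neuron is inactive, as it does behind a closed ReLU gate. Each neuron is compared with weights whose outputs are in range whenever that neuron is active:

$$\mathcal K^{(i)}=\{\boldsymbol u:\ \|\boldsymbol u\|\le\kappa,\ \ |\langle\boldsymbol u,\boldsymbol x_t\rangle|\le1\text{ for all }t\text{ with }i\in\mathcal A_t\},$$

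$$\mathrm{Regret}_T=\sum_{i=1}^m\ \max_{\boldsymbol u\in\mathcal K^{(i)}}\ \sum_{t:\,i\in\mathcal A_t}\Big(\ell_t^{(i)}(\hat y_t^{(i)})-\ell_t^{(i)}(\langle\boldsymbol u,\boldsymbol x_t\rangle)\Big).$$

For one neuron this is the setting of Luo et al. [18], with an explicit radius $\kappa$. A large $\kappa$ allows ill-conditioned problems. Gradient descent has a regret bound linear in $\kappa$, whereas dense cores reduce the dependence to a logarithm.

The bound $\sum_i\mathrm{Tr}((\boldsymbol H^{(i)})^{1/2})$ used in [26] cannot measure the value of the cores. Since $\mathrm{Tr}(\boldsymbol H^{1/2})\ge(\mathrm{Tr}\,\boldsymbol H)^{1/2}$, scalar step sizes already attain it; see [8].

A learner has *memory $S$* if everything it carries between rounds, including its weights, fits in $S$ bits. It may know $t$, read a random string at no cost, and compute without restriction within a round. Let $\mathcal R(S)$ be the infimum, over such learners, of the worst-case expected regret on streams fixed in advance.

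### 2.2 Cores from a Shared Pool of Inputs

We keep a pool of past inputs and give neuron $i$ a list $\mathcal P^{(i)}$ of pointers into the pool. Its core is

$$\boldsymbol R^{(i)}=\kappa^{-2}\boldsymbol I+\sum_{\boldsymbol x\in\mathcal P^{(i)}}\boldsymbol x\boldsymbol x^T. \tag{1}$$

The cores are dense and distinct, but they are rebuilt one at a time when needed.

**Which inputs does a neuron need?** Call an active neuron *surprised* by $\boldsymbol x$ if $\boldsymbol x^T(\boldsymbol R^{(i)})^{-1}\boldsymbol x>1$. Tests of this kind are used in sparse kernel regression [12] and online row sampling [7]. Adding a surprising input at least doubles $\det\boldsymbol R^{(i)}$, so each list has at most $N=2kw$ entries.

**Which inputs does the layer keep?** An input is stored only if it surprises at least $r$ neurons. Every stored input then fills at least $r$ of the $mN$ list positions. Every discarded input leaves at most $r-1$ neurons surprised.

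---

**Algorithm 1** Pooled-Core Dual Averaging

---

Initialize: empty pool and lists, $\boldsymbol z^{(i)}=\boldsymbol 0$, $\eta=\sqrt{5N/T}$

**for** $t=1,\dots,T$ **do**

1. Round each coordinate of $\boldsymbol x_t$ toward zero to a multiple of $1/\lceil\kappa kT\rceil$, obtaining $\bar{\boldsymbol x}_t$.
2. For each $i$, form (1), compute $p^{(i)}=-\eta\,\bar{\boldsymbol x}_t^T(\boldsymbol R^{(i)})^{-1}\boldsymbol z^{(i)}$, and output $p^{(i)}$ clipped to $[-1,1]$.
3. Let $\mathcal N_t\subseteq\mathcal A_t$ be the neurons surprised by $\bar{\boldsymbol x}_t$.
4. For $i\in\mathcal A_t\setminus\mathcal N_t$, extend $\ell_t^{(i)}$ to $\mathbb R$ with slope $-1$ on the left and $+1$ on the right. Take a subgradient at $p^{(i)}$, round it toward zero to a multiple $\bar\delta$ of $1/T$, and add $\bar\delta\,\bar{\boldsymbol x}_t$ to $\boldsymbol z^{(i)}$.
5. If $|\mathcal N_t|\ge r$, add $\bar{\boldsymbol x}_t$ to the pool and to $\mathcal P^{(i)}$ for all $i\in\mathcal N_t$.

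**end for**

---

A round takes $\mathcal O(wmk^3)$ arithmetic operations and one $k\times k$ workspace.

### 2.3 Regret Bound Analysis

We state the results here and prove them in the Appendix.

**Theorem 1** *Let $1\le c\le m$ and $r=\lceil m/c\rceil$. Algorithm 1 has memory $\mathcal O(w^2(mk+ck^2))$, and on every stream*

$$\mathrm{Regret}_T\le 11\,m\sqrt{kwT}+2(r-1)T.$$

The last term is at most $2mT/c$ and is zero for $c=m$. Our main theorem shows that no other use of the memory avoids it.

**Theorem 2** *Suppose $CL^7\le k\le T$ and $\kappa\ge k^{CL}$. For every integer $1\le c\le\min\{m,T\}$ there is a distribution on streams with the following properties.*

*(a) All losses have the form $|\hat y-y|$ with $y\in\{0,1\}$, and every neuron has a comparator with zero loss.*

*(b) Every learner with memory $S\le ck^2/(CL^5)$ has*

$$\mathbb E\,\mathrm{Regret}_T\ge\frac{mT}{16c}.$$

The condition on $\kappa$ is compatible with $\log\kappa=\mathcal O(\log^2T)$. Two standard bounds complete the picture. The first is essentially the lower bound of [18].

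**Lemma 1** *If $k\le T$ and $\kappa\ge\sqrt k$, then $\mathcal R(S)\ge\frac12m\sqrt{kT}$ for all $S$, and $\mathcal R(S)\ge mT/4$ for $S\le mk/8$.*

**Corollary 1** *Assume the conditions of Theorem 2 on $k$ and $\kappa$, and let $13\sqrt w\le a\le\frac1{17}\sqrt{T/k}$. Let $S^*$ be the least memory with $\mathcal R(S^*)\le a\,m\sqrt{kT}$. Then*

$$\Omega\Big(\frac{M}{aL^5}\Big)\le S^*\le\mathcal O(w^2M),\qquad M=mk+k^2\min\big\{m,\sqrt{T/k}\big\}.$$

Data-dependent guarantees can force all $m$ cores at an earlier horizon. Suppose a learner bounds its regret against comparators $\boldsymbol u^{(i)}$ by

$$a\sum_i\big(1+(\boldsymbol u^{(i)})^T\boldsymbol H^{(i)}\boldsymbol u^{(i)}\big)^{1/2},\qquad \boldsymbol H^{(i)}=\sum_t\boldsymbol g_t^{(i)}(\boldsymbol g_t^{(i)})^T,$$

in the style of [8, 24]. Take $c=m\le T$ in Theorem 2. Each neuron is active in at most $T/m$ rounds of the streams constructed in Section 3, so this expression is at most $a\sqrt{2mT}$. With memory $mk^2/(CL^5)$, the factor $a$ must therefore be $\Omega(\sqrt{T/m})$.

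### 2.4 Comparison with Other Methods

Table 1: Memory and regret for one layer, ignoring powers of $w$. Lower bounds assume the conditions of Theorem 2.

| Method | Memory | Regret |
|---|---|---|
| Gradient descent | $mk$ | $\le m\kappa\sqrt T$ |
| Full-matrix method [18] for each neuron | $mk^2$ | $\le m\sqrt{kT}$ |
| Any method that runs the neurons separately | $\ll k^2$ per neuron | $\ge mT$ |
| Algorithm 1 | $mk+ck^2$ | $\le m\sqrt{kT}+mT/c$ |
| Any method, for $c\ll m$ | $ck^2$ | $\ge m\sqrt{kT}+mT/c$ |

The third row follows by applying Theorem 2 with $m=c=1$ to each neuron on a common stream. It covers diagonal, mini-block and separately sketched cores. The saving in Algorithm 1 thus depends on sharing memory across neurons. For example, $c=\lceil m/k\rceil$ gives memory $\tilde{\mathcal O}(mk+k^2)$ and the optimal rate for all $k\le T\le m^2/k$.

## 3 Hard Streams

We now construct the distribution in Theorem 2. Set

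$$h=\Big\lfloor\frac{k-2}{2L}\Big\rfloor\ge\frac k{4L},\qquad q=2^{10}kL^2,\qquad n_j=1+2h(L-j),\qquad Q_j=2q^{2(L-j)}.$$

### 3.1 A Tree of Keys

Take a complete binary tree of depth $L$. Every node at depth $j$ receives an independent uniform *key* in $[Q_j]^{n_j}$. In particular, each leaf receives a random bit.

Consider an internal node at depth $j$, and write $Q=Q_j$ and $n=n_{j+1}$. Split its key as

$$(\boldsymbol p_0,\boldsymbol p_1,\boldsymbol f)\in[Q]^h\times[Q]^h\times[Q]^n.$$

Let $\boldsymbol s_0,\boldsymbol s_1\in[Q/q^2]^n$ be the keys of its left and right children. Draw, uniformly and independently of everything else,

$$J\in\{1,\dots,h\},\qquad \boldsymbol U\in[Q/q]^{n\times h},\qquad \boldsymbol v\in\{0,1\}^h,\qquad \boldsymbol V\in[Q/q^2]^{n\times h}.$$

The left and right edges receive the *tags* $E_0=(\boldsymbol U,\boldsymbol\alpha_0,\boldsymbol\beta_0)$ and $E_1=(\boldsymbol V,\boldsymbol\alpha_1,\boldsymbol\beta_1)$, where

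$$
\begin{aligned}
\boldsymbol\alpha_0&=\boldsymbol p_0+\tfrac Qq\boldsymbol e_J,&\qquad \boldsymbol\beta_0&=\boldsymbol f+\boldsymbol U\boldsymbol e_J+\boldsymbol s_0,\\
\boldsymbol\alpha_1&=\boldsymbol p_1+\tfrac Qq\boldsymbol v,& \boldsymbol\beta_1&=\boldsymbol f+\boldsymbol V\boldsymbol v+\boldsymbol s_1.
\end{aligned}\tag{2}
$$

These are ordinary integer sums, without modular reduction. Given its tag, each child's key is therefore a real affine function of the parent's key:

$$\boldsymbol s_0=\boldsymbol\beta_0-\boldsymbol f-\tfrac qQ\boldsymbol U(\boldsymbol\alpha_0-\boldsymbol p_0),\qquad \boldsymbol s_1=\boldsymbol\beta_1-\boldsymbol f-\tfrac qQ\boldsymbol V(\boldsymbol\alpha_1-\boldsymbol p_1). \tag{3}$$

Composing these maps turns the leaves into examples of one linear problem.

**Lemma 2** *Each leaf has an input $\boldsymbol x\in\mathbb R^k$ with $\|\boldsymbol x\|\le1$, computed from the tags on its root path alone. There is one vector $\boldsymbol u$ with $\|\boldsymbol u\|\le k^{CL}$ such that $\langle\boldsymbol u,\boldsymbol x\rangle$ equals the leaf's bit for every leaf.*

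### 3.2 Why a Small Memory Cannot Follow the Keys

The examples are presented from left to right. While in a left subtree, the learner can at best narrow $\boldsymbol f$ down to $h$ candidates, one for each column of $\boldsymbol U$. If it retains $\tau$ nats about $\boldsymbol U$, only $\tau/h$ of them concern the correct column. In the right subtree, the subset sum $\boldsymbol V\boldsymbol v$ dilutes this information by another factor of $h$. These two factors produce the quadratic threshold.

Say that $X$ is *$\epsilon$-hidden from* $Y$ if the law of $(Y,X)$ is within total variation $\epsilon$ of a law under which $X$ is uniform and independent of $Y$. Set

$$\tau=\frac{h^2}{2^{10}L^2},\qquad \epsilon=\frac1{8L}.$$

**Lemma 3** *At an internal node with a uniform key, the following hold.*

*(a) The key $\boldsymbol s_0$ is $\epsilon$-hidden from $E_0$.*

*(b) Let $O=(\boldsymbol\alpha_0,\boldsymbol\beta_0,\boldsymbol s_0)$, and draw a message $\sigma$ from a distribution $K(\cdot\mid O,\boldsymbol U)$ on a finite set, using fresh randomness. Suppose there are distributions $\bar K(\cdot\mid O)$ such that*

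$$\mathrm{KL}\big(K(\cdot\mid O,\boldsymbol U)\,\|\,\bar K(\cdot\mid O)\big)\le\tau$$

*for all values of $O$ and $\boldsymbol U$. Then $\boldsymbol s_1$ is $\epsilon$-hidden from $(\sigma,E_1)$.*

### 3.3 From One Tree to a Layer

Form $c$ disjoint groups of $\lfloor m/c\rfloor$ neurons and give each group an independent tree. The stream has $\lfloor T/c\rfloor$ *sweeps*. Sweep $\lambda$ presents the $\lambda$-th leaf of each tree in turn. When a leaf is presented, exactly the neurons of its group are active, with loss $|\hat y-y|$ for the leaf's bit $y$. Any remaining rounds have no active neurons.

The gates can be realized by a ReLU layer. Append $(1,\gamma/c,\gamma^2/c^2)$ to the inputs of group $\gamma$ and rescale. For each $\gamma'$, the quantity $-\kappa(\gamma-\gamma')^2$ is linear in the new coordinates. Adding it to the comparator of group $\gamma'$ preserves its outputs on its own rounds and makes them nonpositive on those of the other groups. This costs three dimensions and a factor $\mathcal O(c^2)$ in the radius.

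## 4 Related Work

**Compressed preconditioners.** The shared-basis format is due to [26]. Sketched methods [13, 18, 25] bound regret in terms of the spectrum they discard, but do not determine what arbitrary algorithms can do with the same memory. Cavallanti and Cesa-Bianchi [5] share a budget of stored examples among related classification tasks. Algorithm 1 assumes no relation between the comparators of different neurons. Apart from its storage rule, it combines a familiar leverage test [7, 12] with the usual analysis of dual averaging [11].

**Memory lower bounds.** Raz [21] proved that learning parities needs quadratic memory or exponentially many samples. Over the reals, small-memory methods can improve an estimate gradually, and the bounds we know of are weaker. Sharan, Sidford and Valiant [22] show that regression to accuracy $\varepsilon$ with subquadratic memory needs $\Omega(k\log\log(1/\varepsilon))$ independent Gaussian samples. Dagan, Kur and Shamir [9] prove quadratic space bounds for fitting a stream after one pass, which do not imply linear regret.

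For convex optimization with oracle access, [6, 19] prove superlinear polynomial query bounds. Closest to our single-neuron case is Blanchard's nested construction for feasibility problems [4]. It gives query bounds polynomial in the inverse accuracy, up to nearly quadratic memory for deterministic algorithms and up to $k^{5/4}$ bits for randomized ones. Its dependence on accuracy is better than ours, but its oracle responds to the algorithm's queries.

Theorem 2 applies to randomized learners with nearly quadratic memory on streams drawn in advance. Already for $m=1$ and fixed $0<\delta\le5/7$, it shows that $k^{2-\delta}$ bits leave a constant average loss for $2^{\Omega(k^{\delta/5})}$ rounds. None of the results above treats many problems that share one memory. The memory–regret trade-off for finitely many experts is studied in [20].

**Bounded-storage cryptography.** Our construction borrows key trees [14], sampling followed by extraction [23], subset-sum hashing [16] and masking by wide uniform noise [1]. Dodis, Quach and Wichs [10] showed that extractor techniques can replace Raz's theorem in streaming cryptography. Our additional requirement is that all keys be affine functions of one real vector with controlled coefficients. The analysis also uses the index lower bound [17] and the conditioning method for direct sums [3].

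## 5 Conclusions

We determined, up to logarithmic factors, the trade-off between memory and regret for a layer with an exact shared basis. Common inputs allow the neurons to share the storage of their cores, while different activation patterns limit the saving. With room for $c$ cores, the worst-case cost is a $1/c$ fraction of the layer's predictions, until $c$ reaches the number of neurons.

## Limitation

The results are asymptotic, and we report no experiments. Theorem 2 does not give a meaningful numerical bound at ranks such as $k=32$. It requires a quasi-polynomial radius $\kappa$. Some growth of $\kappa$ is necessary in view of the gradient descent bound, but we do not know whether polynomial growth suffices. Our hard streams change over time, and we do not settle the trade-off for independent, identically distributed data.

# 6 Appendix

## 6.1 Proof of Theorem 1

**Memory.** Adding $\boldsymbol x$ to a list multiplies the determinant of its core $\boldsymbol R$ by $1+\boldsymbol x^T\boldsymbol R^{-1}\boldsymbol x>2$. All eigenvalues of a core lie in $[\kappa^{-2},\kappa^{-2}+T]$. Therefore

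$$|\mathcal P^{(i)}|\le k\log_2(1+\kappa^2T)\le N. \tag{4}$$

Each pooled input appears in at least $r$ lists, so the pool has at most $mN/r\le cN$ inputs. A rounded coordinate, a pointer and an entry of $\boldsymbol z^{(i)}$ each take $\mathcal O(w)$ bits. The total is $\mathcal O(w(cNk+mN+mk))$, as claimed.

**Surprised neurons.** Rounds with $|\mathcal N_t|<r$ contain at most $(r-1)T$ pairs $(t,i)$ with $i\in\mathcal N_t$. By (4), the other rounds contain at most $m\min\{N,T\}\le m\sqrt{NT}$ such pairs. Each pair contributes at most 2 to the regret.

**The remaining rounds.** Fix a neuron and a comparator $\boldsymbol u\in\mathcal K^{(i)}$, and omit the index $i$. Let $\boldsymbol R_t$ and $\boldsymbol z_t$ be the values at the start of round $t$, and put $\boldsymbol\theta_t=-\eta\boldsymbol R_t^{-1}\boldsymbol z_t$ and $\bar{\boldsymbol g}_t=\boldsymbol z_{t+1}-\boldsymbol z_t$. The vector $\boldsymbol z_t$ changes only when the neuron is active and not surprised, so $\bar{\boldsymbol g}_t^T\boldsymbol R_t^{-1}\bar{\boldsymbol g}_t\le1$ in all rounds.

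Let $\Phi_t=\frac\eta2\boldsymbol z_t^T\boldsymbol R_t^{-1}\boldsymbol z_t$. Since $\boldsymbol R_{t+1}\succcurlyeq\boldsymbol R_t$,

$$\Phi_{t+1}\le\Phi_t-\langle\bar{\boldsymbol g}_t,\boldsymbol\theta_t\rangle+\frac\eta2.$$

Young's inequality gives $-\langle\boldsymbol z_{T+1},\boldsymbol u\rangle\le\Phi_{T+1}+\boldsymbol u^T\boldsymbol R_{T+1}\boldsymbol u/(2\eta)$.

Rounding an input changes its inner product with $\boldsymbol u$ by at most $1/T$. The neuron's list contains only inputs on which it was active. Thus $\boldsymbol u^T\boldsymbol R_{T+1}\boldsymbol u\le1+4N\le5N$, and

$$\sum_t\langle\bar{\boldsymbol g}_t,\boldsymbol\theta_t-\boldsymbol u\rangle\le\frac{\eta T}2+\frac{5N}{2\eta}=\sqrt{5NT}. \tag{5}$$

Consider a round in which the neuron is active and not surprised. The extended loss is convex and 1-Lipschitz, and its value at $p=\langle\boldsymbol\theta_t,\bar{\boldsymbol x}_t\rangle$ is at least $\ell_t(\hat y_t)$. Let $\delta$ be the chosen subgradient. If $|p|>1$, then $\bar\delta=\delta=\pm1$. Otherwise $|\delta-\bar\delta|\le1/T$ and $|p-\langle\boldsymbol u,\boldsymbol x_t\rangle|\le2$. In both cases,

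$$\ell_t(\hat y_t)-\ell_t(\langle\boldsymbol u,\boldsymbol x_t\rangle)\le\delta\,(p-\langle\boldsymbol u,\boldsymbol x_t\rangle)\le\langle\bar{\boldsymbol g}_t,\boldsymbol\theta_t-\boldsymbol u\rangle+\frac3T.$$

Summing, using (5), and adding the surprised pairs gives

$$\mathrm{Regret}_T\le m(\sqrt{5NT}+3)+2m\sqrt{NT}+2(r-1)T\le11\,m\sqrt{kwT}+2(r-1)T.\qquad\blacksquare$$

## 6.2 Standard Facts

We use the following facts about finitely supported random variables.

**(F1)** If $X_1,\dots,X_n$ are independent given $Z$, then $\sum_l\mathsf I(X_l;Y\mid Z)\le\mathsf I(X_1,\dots,X_n;Y\mid Z)$.

**(F2)** For any distributions $\mu_Z$, we have $\mathsf I(X;Y\mid Z)\le\mathbb E\,\mathrm{KL}(P_{Y\mid X,Z}\|\mu_Z)$, with equality for $\mu_Z=P_{Y\mid Z}$.

**(F3)** By Pinsker's inequality, a uniform $X$ is $\sqrt{\mathsf I(X;Y)/2}$-hidden from $Y$. If $X$ is a uniform bit, then also $\mathrm{TV}(P_{Y\mid X=0},P_{Y\mid X=1})\le\sqrt{2\,\mathsf I(X;Y)}$.

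**(F4)** If a bit $y$ is $\epsilon'$-hidden from $Y$, then every real function $\hat y(Y)$ satisfies $\mathbb E|\hat y-y|\ge\frac12-\epsilon'$. Indeed, $\min\{1,|\hat y-y|\}$ has mean at least $\frac12$ when $y$ is an independent uniform bit.

**(F5)** Translating the uniform law on $[Q]^n$ by an integer vector $\boldsymbol d$ changes it by at most $\|\boldsymbol d\|_1/Q$ in total variation.

Each lower bound below uses a distribution on streams that does not depend on the learner. We may therefore fix the learner's random string and treat it as deterministic.

## 6.3 Proof of Lemma 1

For the first bound, present each coordinate vector $\lfloor T/k\rfloor$ times, with all neurons active and losses $\pm\hat y$ with independent uniform signs. The learner's expected loss is zero. By Khintchine's inequality, the best comparator in $\{\pm1\}^k$ has expected loss at most $-k\sqrt{\lfloor T/k\rfloor/2}\le-\frac12\sqrt{kT}$ for each neuron.

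For the second bound, draw $\boldsymbol u^{(1)},\dots,\boldsymbol u^{(m)}$ independently and uniformly from $\{0,1\}^k$. In each round present $\boldsymbol e_j$ for a fresh uniform $j$, with losses $|\hat y-u_j^{(i)}|$. Let $\sigma$ be the memory before the round. By (F1), the average of $\mathsf I(u_j^{(i)};\sigma)$ over $(i,j)$ is at most $S/(mk)\le1/8$. By (F3), (F4) and concavity of the square root, the expected loss in the round is at least $m/4$. The comparators have zero loss. $\blacksquare$

## 6.4 Proof of Lemma 2

In each affine map in (3), every row of the linear part has $\ell_1$ norm at most $1+h\le k$. Let $\boldsymbol s$ be the root key. Composing the maps along the path to a leaf expresses its bit as

$$y=\langle\boldsymbol a,\boldsymbol s\rangle+a_0,\qquad \|\boldsymbol a\|_1\le k^L,$$

where $(\boldsymbol a,a_0)$ depends only on the tags on that path. Since $y\in\{0,1\}$, we have $|a_0|\le1+k^LQ_0$.

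Put $\Gamma=3k^LQ_0$, $\boldsymbol x=(\boldsymbol a,a_0)/\Gamma$ and $\boldsymbol u=\Gamma(\boldsymbol s,1)$. These vectors have $n_0+1\le k$ coordinates, and we pad them with zeros. Then $\|\boldsymbol x\|\le1$ and $\langle\boldsymbol u,\boldsymbol x\rangle=y$. Finally, $\|\boldsymbol u\|\le\Gamma\sqrt k\,Q_0\le k^{CL}$ because $q\le k^{\mathcal O(1)}$. $\blacksquare$

## 6.5 Proof of Lemma 3

**Removing the parent key.** Write $\boldsymbol\xi=\boldsymbol U\boldsymbol e_J$. Given $(J,\boldsymbol U,\boldsymbol v,\boldsymbol V,\boldsymbol s_0,\boldsymbol s_1)$, the triple $(\boldsymbol\alpha_0,\boldsymbol\alpha_1,\boldsymbol\beta_0)$ is a translate of the uniform parent key. The translation has $\ell_1$ norm at most $(1+h+2n)Q/q\le2kQ/q$. Moreover, (2) gives

$$\boldsymbol\beta_1=\boldsymbol\beta_0-\boldsymbol s_0+(\boldsymbol V\boldsymbol v+\boldsymbol s_1-\boldsymbol\xi). \tag{6}$$

Define an *ideal experiment* in which $(\boldsymbol\alpha_0,\boldsymbol\alpha_1,\boldsymbol\beta_0)$ is uniform on $[Q]^{2h+n}$ and independent of $(J,\boldsymbol U,\boldsymbol v,\boldsymbol V,\boldsymbol s_0,\boldsymbol s_1)$. In it, define $\boldsymbol\beta_1$ by (6) and draw $\sigma$ from the same kernel $K$. By (F5), the real and ideal experiments are within total variation

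$$\frac{2k}q\le\frac1{16L}. \tag{7}$$

In the ideal experiment $\boldsymbol s_0$ is independent of $E_0$, which proves (a). The rest of the proof takes place in the ideal experiment.

**Information about the selected column.** By (F2), $\mathsf I(\boldsymbol U;\sigma\mid O)\le\tau$. The columns of $\boldsymbol U$ are independent and uniform given $O$, and $J$ is independent of $(O,\boldsymbol U,\sigma)$. With $W=(O,J,\sigma)$, (F1) gives

$$\mathsf I(\boldsymbol\xi;W)=\frac1h\sum_{l=1}^h\mathsf I(\boldsymbol U\boldsymbol e_l;\sigma\mid O)\le\frac\tau h. \tag{8}$$

**Information about the right key.** The matrix $\boldsymbol V^+=[\boldsymbol V,\boldsymbol s_1]$ has $h+1$ independent, identically distributed columns. Append a fresh uniform bit $v_{h+1}$ to $\boldsymbol v$ to obtain $\boldsymbol v^+$, and let

$$\boldsymbol Z=\boldsymbol V^+\boldsymbol v^+-\boldsymbol\xi.$$

Each coordinate of $\boldsymbol Z$ takes at most $\frac Qq\big(1+\frac{h+1}q\big)$ values. The pair $(\boldsymbol V^+,\boldsymbol v^+)$ is independent of $(W,\boldsymbol\xi)$, and $\mathsf H(\boldsymbol\xi)=n\ln(Q/q)$. Using (8),

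$$\mathsf I(\boldsymbol v^+;\boldsymbol Z\mid W,\boldsymbol V^+)=\mathsf H(\boldsymbol Z\mid W,\boldsymbol V^+)-\mathsf H(\boldsymbol\xi\mid W)\le\frac{n(h+1)}q+\frac\tau h.$$

Permuting the $h+1$ column–bit pairs preserves their joint law and leaves $\boldsymbol Z$ unchanged. Hence $\mathsf I(v_l;\boldsymbol Z\mid W,\boldsymbol V^+)$ does not depend on $l$. By (F1), and because $v_{h+1}$ is independent of $(W,\boldsymbol V^+)$,

$$\mathsf I(v_{h+1};W,\boldsymbol V^+,\boldsymbol Z)\le\frac nq+\frac\tau{h^2}\le\frac1{2^9L^2}.$$

Let $P_0$ and $P_1$ be the laws of $(W,\boldsymbol V,\boldsymbol s_1,\boldsymbol Z)$ given $v_{h+1}=0$ and $v_{h+1}=1$. By (F3),

$$\mathrm{TV}(P_0,P_1)\le\frac1{16L}. \tag{9}$$

Adjoin the independent variable $\boldsymbol\alpha_1$ and form

$$Y=(\sigma,\ \boldsymbol V,\ \boldsymbol\alpha_1,\ \boldsymbol\beta_0-\boldsymbol s_0+\boldsymbol Z).$$

Under $P_1$, equation (6) shows that $(Y,\boldsymbol s_1)$ has the ideal law of $((\sigma,E_1),\boldsymbol s_1)$. Under $P_0$ we have $\boldsymbol Z=\boldsymbol V\boldsymbol v-\boldsymbol\xi$, so $\boldsymbol s_1$ is uniform and independent of $Y$. Adding (7) and (9) proves (b). $\blacksquare$

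## 6.6 Proof of Theorem 2

We use the stream of Section 3.3. Part (a) follows from Lemma 2.

For (b), fix a sweep $\lambda$. We show that its $c$ labels are, on average, $\frac14$-hidden from the information used to predict them. The formula for inputs in Section 6.4 makes sense for arbitrary tags. Extend the learner's update and prediction maps arbitrarily to all inputs in $\mathbb R^k$, so that they are also defined on tags of probability zero.

**Step 1: splitting the past.** Let $\nu_0,\dots,\nu_L$ be the path from the root to leaf $\lambda$. Call $j$ a *right turn* if $\nu_{j+1}$ is the right child of $\nu_j$. For a right turn, *segment $j$* consists of the sweeps belonging to leaves in the subtree of the left child of $\nu_j$. These segments, in increasing order of $j$, partition the sweeps before $\lambda$.

Let $\sigma_j$ be the memory just before the first sweep in the subtree of $\nu_j$. Then $\sigma_0$ is constant, and $\sigma_{j+1}=\sigma_j$ at a left turn. At a right turn, $\sigma_{j+1}$ is determined by $\sigma_j$ and segment $j$.

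At each node, represent $(J,\boldsymbol U)$ by three independent variables: $J$, the column $\boldsymbol\xi=\boldsymbol U\boldsymbol e_J$, and the ordered list of the other columns. For each tree $\gamma\in\{1,\dots,c\}$, partition its independent random choices as follows.

- For a right turn $j$, let $X_j^\gamma$ be the $h-1$ unselected columns of $\boldsymbol U$ at $\nu_j$.
- For a right turn $j$, let $Y_j^\gamma$ be all choices in the subtree of the left child of $\nu_j$, except that child's own key.
- Let $D^\gamma$ be all remaining choices.

All these collections are mutually independent. Write $D=(D^1,\dots,D^c)$, and write $D^{-\gamma}$ for $D$ without $D^\gamma$. The keys and tags on the path in tree $\gamma$ are determined by $D^\gamma$. The memory $\sigma_j$ is determined by $D$ and the $X$'s and $Y$'s with subscripts less than $j$.

**Step 2: a Markov chain for one tree.** Fix $\gamma$. Let $\boldsymbol s(j)$ be the key at $\nu_j$ in tree $\gamma$, and define the context

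$$\mathcal C_j=\big(D^{-\gamma},\ \sigma_j,\ \text{the tags of tree }\gamma\text{ on the path from }\nu_0\text{ to }\nu_j\big).$$

The root key $\boldsymbol s(0)$ is uniform and independent of $\mathcal C_0$. The pairs $(\mathcal C_j,\boldsymbol s(j))$ form a Markov chain. Each transition draws fresh $(J,\boldsymbol U,\boldsymbol v,\boldsymbol V,\boldsymbol s_0,\boldsymbol s_1)$, computes the tags by (2), and proceeds as follows.

- At a left turn, it appends $E_0$ to the context and moves to the key $\boldsymbol s_0$.
- At a right turn, it draws the new memory from a kernel $K_j(\cdot\mid\mathcal C_j,O,\boldsymbol U)$, where $O=(\boldsymbol\alpha_0,\boldsymbol\beta_0,\boldsymbol s_0)$. It then appends $E_1$ and moves to the key $\boldsymbol s_1$.

The kernel $K_j$ samples $Y_j^\gamma$ and $(X_j^{\gamma'},Y_j^{\gamma'})_{\gamma'\ne\gamma}$ and runs the learner through segment $j$, starting from $\sigma_j$. Its arguments suffice for this purpose. The examples of tree $\gamma$ in the segment are determined by the earlier tags, $E_0$, $\boldsymbol s_0$ and $Y_j^\gamma$. Those of the other trees are determined by $D^{-\gamma}$ and the sampled variables.

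The learner's predictions for group $\gamma$ in sweep $\lambda$ are functions of $\mathcal C_L$. Indeed, $\mathcal C_L$ determines the memory at the start of the sweep, the earlier rounds of the sweep, and the current input. The label is $\boldsymbol s(L)$.

**Step 3: dividing the memory among the trees.** For a right turn $j$, let $\bar K_j(\cdot\mid\mathcal C_j,O)$ be the average of $K_j(\cdot\mid\mathcal C_j,O,\boldsymbol U')$ over uniform $\boldsymbol U'$. Define

$$\iota_j^\gamma=\mathrm{KL}\big(K_j(\cdot\mid\mathcal C_j,O,\boldsymbol U)\,\|\,\bar K_j(\cdot\mid\mathcal C_j,O)\big).$$

We claim that

$$\sum_{\gamma=1}^c\mathbb E\,\iota_j^\gamma\le S+ck\ln Q_0. \tag{10}$$

Let $\tilde K_j$ be the same average restricted to matrices with $\boldsymbol U'\boldsymbol e_J=\boldsymbol\xi$. These matrices form a fraction at least $Q_0^{-k}$ of all matrices, so $\bar K_j\ge Q_0^{-k}\tilde K_j$ pointwise. Hence

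$$\iota_j^\gamma\le\mathrm{KL}(K_j\,\|\,\tilde K_j)+k\ln Q_0.$$

The pair $(D,\sigma_j)$ determines $(\mathcal C_j,O,J,\boldsymbol\xi)$ and is independent of all the $X$'s and $Y$'s with subscript $j$. Consequently, the law of $\sigma_{j+1}$ given $(D,\sigma_j,X_j^\gamma)$ is $K_j$, and its law given $(D,\sigma_j)$ is $\tilde K_j$. By (F2),

$$\mathbb E\,\mathrm{KL}(K_j\,\|\,\tilde K_j)=\mathsf I(X_j^\gamma;\sigma_{j+1}\mid D,\sigma_j).$$

The variables $X_j^1,\dots,X_j^c$ are independent given $(D,\sigma_j)$. By (F1), these mutual informations sum to at most $\mathsf H(\sigma_{j+1})\le S$. This proves (10).

**Step 4: truncating the information.** Modify the chain for tree $\gamma$ by drawing the new memory from $\bar K_j$ whenever $\iota_j^\gamma>\tau$. This rule depends only on $(\mathcal C_j,O,\boldsymbol U)$. For every fixed context, the modified kernel therefore satisfies the hypothesis of Lemma 3(b).

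Couple the original and modified chains so that they agree until the rule is first applied. By Markov's inequality in the original chain, they differ with probability at most

$$\pi_\gamma=\frac1\tau\sum_{j\text{ a right turn}}\mathbb E\,\iota_j^\gamma.$$

Since $k\le T$, we have $\ln Q_0=\mathcal O(L^2)$. For $C$ large enough, the hypotheses $k\ge CL^7$ and $S\le ck^2/(CL^5)$ imply

$$\frac Sc+k\ln Q_0\le\frac{k^2}{2^{17}L^5}.$$

Also $\tau\ge k^2/(2^{14}L^4)$, because $h\ge k/(4L)$. Thus (10) gives

$$\frac1c\sum_{\gamma=1}^c\pi_\gamma\le\frac L\tau\Big(\frac Sc+k\ln Q_0\Big)\le\frac18. \tag{11}$$

**Step 5: induction along the path.** In the modified chain, $\boldsymbol s(j)$ is $j\epsilon$-hidden from $\mathcal C_j$. This holds for $j=0$. Suppose it holds for $j$, and replace the law of $(\mathcal C_j,\boldsymbol s(j))$ by one within distance $j\epsilon$ under which the key is uniform and independent of the context. Applying the transition does not increase this distance.

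For each fixed context, Lemma 3 shows that the next key is $\epsilon$-hidden from the next context. We use part (a) at a left turn and part (b) at a right turn. A mixture of laws with a uniform independent key again has a uniform independent key. Averaging over contexts therefore completes the induction.

It follows that, in the original chain, the label $\boldsymbol s(L)$ is $(\frac18+\pi_\gamma)$-hidden from $\mathcal C_L$. By (F4), each neuron of group $\gamma$ has expected loss at least $\frac38-\pi_\gamma$ in sweep $\lambda$. By (11), the average over groups is at least $\frac14$.

The comparators have zero loss. Summing over sweeps gives

$$\mathbb E\,\mathrm{Regret}_T\ge\frac14\Big\lfloor\frac mc\Big\rfloor\,c\,\Big\lfloor\frac Tc\Big\rfloor\ge\frac{mT}{16c}.\qquad\blacksquare$$

## 6.7 Proof of Corollary 1

For the upper bound, apply Theorem 1 with $c=\min\{m,\lceil\sqrt{T/k}\rceil\}$. The term $2(r-1)T$ is zero if $c=m$, and otherwise it is at most $2m\sqrt{kT}$. The regret is thus at most $13\,m\sqrt{kwT}\le a\,m\sqrt{kT}$, and the memory is $\mathcal O(w^2M)$.

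For the lower bound, take

$$c=\min\Big\{m,\Big\lfloor\frac{\sqrt{T/k}}{17a}\Big\rfloor\Big\}\ge1.$$

Both $mT/(16c)$ and $mT/4$ exceed $a\,m\sqrt{kT}$. Theorem 2 and Lemma 1 therefore give

$$S^*>\max\Big\{\frac{ck^2}{CL^5},\ \frac{mk}8\Big\}=\Omega\Big(\frac M{aL^5}\Big).\qquad\blacksquare$$
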